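# How much unlabeled data does density-sensitive inference need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman showed that unlabeled data can improve the minimax rate of regression when the regression function is Lipschitz in the exponential metric, a path metric with local weight $\exp(-\alpha p_\sigma)$. They assume enough unlabeled data to estimate this metric within a constant factor. We find the minimax risk when less is available. With $n$ labeled and $m$ unlabeled points in dimension $d\ge3$, their rate is attainable if and only if $m$ is at least of order $\alpha\sigma^{-d}\log^2n$. Its exponent is attainable if and only if $m\sigma^d/\alpha\to\infty$. Between these thresholds we determine the logarithm of the lost factor, with the sharp constant when the kernel is smooth. That constant is strictly smaller than the one for estimating the metric.

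## 1. Introduction

We observe $n$ labeled pairs $(X_i,Y_i)$ from a distribution $P$ and $m$ further draws from the marginal $P_X$. The goal is to estimate $f(x)=\mathbb E(Y\mid X=x)$. Azizyan, Singh and Wasserman (2013), henceforth ASW, tie $f$ to $P_X$ through a metric. Let $p_\sigma$ be $P_X$ smoothed by a kernel $K$ of bandwidth $\sigma$. Paths are charged $\exp(-\alpha p_\sigma)$ per unit length, and $f$ is Lipschitz for the resulting distance. If the support has covering dimension $\xi$ in that distance, a semisupervised kernel estimator has risk of order $n^{-2/(2+\xi)}$. The conditions of ASW require

$$m\succeq\alpha^2\sigma^{-d}\log m\qquad\text{and}\qquad m\ge\sigma^{-d(1+\gamma)}\quad\text{for a fixed }\gamma>0.\tag{1}$$

Thus a stronger assumption, meaning a larger $\alpha$, calls for more data. We ask how much of this cost is real, and what is lost when it is not paid.

To see what is at stake, consider two clusters separated by a narrow gap, and put

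$$\lambda=\frac{\alpha K(0)}{\sigma^d},\qquad\tau=\frac m\lambda .$$

A mass $s/\lambda$ placed in the gap shortens it by a factor of about $e^{-s}$ and receives about $\tau s$ unlabeled points. Poisson noise in this count enters the estimated distance exponentially. When there are many gaps, some will look far shorter than they are.

Our contributions are as follows.

1. We give an estimator that uses the labels to correct such false shortcuts.
2. We prove a lower bound for all semisupervised estimators as a function of $m$.
3. We show that the two bounds match, and that prediction is easier than estimating the metric.
4. We show that $\alpha$ and $\sigma$ need not be known.

Informally, the results read as follows. Let $R_{SS}$ be the semisupervised minimax risk over the class of ASW with given $\alpha$ and $\sigma$, and let

$$G=\sigma^{1-d}\,n^{(1-\xi)/(2+\xi)}.$$

1. (Theorem 5.2.) For smooth kernels, up to constant factors,
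$$R_{SS}=n^{-2/(2+\xi)}\;G^{(1+o(1))\sqrt{2/\tau}},\tag{2}$$
where $o(1)\to0$ as $\tau\to\infty$, uniformly in large $n$.
2. (Corollary 5.3.) For Lipschitz kernels, $R_{SS}\asymp n^{-2/(2+\xi)}$ if and only if $m\succeq\alpha\sigma^{-d}\log^2n$. This is polynomially less than (1). The exponent $2/(2+\xi)$ is attained if and only if $m\sigma^d/\alpha\to\infty$.
3. (Corollary 5.4.) If $\xi\ge1$ and $\sigma$ is small, then $c\alpha\sigma^{-d}$ unlabeled points do not improve on the supervised rate at all.
4. (Proposition 5.5.) Every estimator of the metric has squared distortion at least of order $(Gn^{\xi/(2+\xi)})^{(1-o(1))\sqrt{2/\tau}}$, which exceeds the factor lost in (2).

*Related work.* The closest work is ASW and its precursor, Azizyan, Singh and Wasserman (2011). Their lower bounds concern supervised estimators only. Rigollet (2007) and Singh, Nowak and Zhu (2008) give finite-sample guarantees under cluster assumptions. In the latter, the gain depends on how the margin between clusters compares with $m^{-1/d}$. Moscovich, Jaffe and Nadler (2017) and Tan and Zang (2026) show that, with enough unlabeled data, estimated geodesic or Fermat distances serve as well as the true ones. Göpfert et al. (2019) compare notions of rate improvement and show by example that it need not come from estimating the marginal. Estimation of density-based metrics is studied by Sajama and Orlitsky (2005), Groisman, Jonckheere and Sapienza (2022) and Taupin and Chazal (2025), among others. We know of no earlier necessary condition on $m$ for the exponential metric.

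Several of our tools are borrowed. Depth-first ordering as a route to one-dimensional denoising is due to Padilla et al. (2018), and Lemma 3 is a special case of the model selection theory of Birgé and Massart (2001). The lower bound starts from the ASW idea of tendrils whose attachment cannot be seen. It also uses sparse signal detection, as in Ingster (1997) and the hidden paths of Arias-Castro et al. (2008). The remaining ingredient is the classical fact that random even and odd bit strings have the same proper marginals. For the effect of such limited independence on connectivity, see Benjamini, Gurel-Gurevich and Peled (2012).

*Outline.* Section 2 defines the model and Section 3 discretizes the metric. Section 4 presents the estimator and its risk bound. Section 5 proves the lower bound and compares the two. Section 6 treats adaptation and Section 7 lists open problems.

## 2. Definitions

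Let $X\in\mathcal X=[0,1]^d$ and $|Y|\le1$. Write $\bar K=K/K(0)$ and

$$u(x)=\alpha p_\sigma(x)=\lambda\int\bar K\Big(\frac{\|x-y\|}\sigma\Big)dP_X(y),\qquad w=e^{-u}.$$

The *exponential metric* $D(x,z)$ is the infimum of $\int w$, with respect to arc length, over rectifiable curves from $x$ to $z$. The curves may be taken in $\mathcal X$, since projecting onto $\mathcal X$ does not increase this integral for the kernels considered below. Let $\mathcal N(\varepsilon)$ be the number of $D$-balls of radius $\varepsilon$ needed to cover the support of $P_X$.

Fix $d\ge3$, $0<\xi<d$, $A\ge1$ and $C_1\ge1$. We assume throughout:

**(A1)** $K:[0,\infty)\to[0,\infty)$ is nonincreasing and Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$.

**(A2)** $1\le\alpha\le n^A$ and $n^{-A}\le\sigma\le n^{-1/(d-1)}$.

Up to a constant, the upper bound on $\sigma$ is the one in ASW. We call $K$ *smooth* if it is also $C^\infty$ on $[0,\infty)$. Put

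$$h=n^{-1/(2+\xi)},\qquad\text{so that}\qquad nh^2=h^{-\xi},\qquad G=\frac{\sigma^{1-d}}{nh^3}\ge h^{-3},\qquad\log G\asymp\log n .$$

Let $\mathcal Q_n=\mathcal Q_n(\alpha,\sigma)$ be the set of distributions such that

$$|f(x)-f(z)|\le D(x,z)\quad(x,z\in\mathcal X),\qquad\mathcal N(\varepsilon)\le C_1\varepsilon^{-\xi}\quad(h\le\varepsilon\le1).$$

This is the class in condition (C1) of ASW, with the Lipschitz constant and the bound on $Y$ set to one. Define

$$R_P(\hat f)=\mathbb E\int(\hat f-f)^2\,dP_X,\qquad R_{SS}=\inf_{\hat f}\sup_{P\in\mathcal Q_n}R_P(\hat f),$$

where $\hat f$ may use both samples. The risk $R_{SS}$ is nonincreasing in $m$, and its value at $m=0$ is the supervised minimax risk $R_S$.

*Other notation.* Constants $c,C$ may change from line to line. They depend only on $d,\xi,A,C_1,K$ and on the fixed parameters $r,\eta,\gamma$ where these appear. The same holds for the meaning of "large $n$". We write $a\preceq b$ for $a\le Cb$, and $a\asymp b$ if also $b\preceq a$. Total variation distance is denoted $\mathsf{TV}$.

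## 3. The exponential metric on a grid

### 3.1. The grid

Fix an integer $r\ge1$ such that $K^{1/r}$ is Lipschitz. By (A1), $r=1$ is allowed. If $K$ is smooth, every $r$ is allowed. Indeed, the Landau–Kolmogorov inequality $\|g'\|_\infty\le C_r\|g\|_\infty^{1-1/r}\|g^{(r)}\|_\infty^{1/r}$, applied to $K$ on $[t,\infty)$, gives $|K'(t)|\le CK(t)^{1-1/r}$.

Define

$$1/\delta=\lceil\lambda^{1/r}\sigma^{-1}\log^2n\rceil,\qquad U=\log(\delta^{1-d}/h)\asymp\log n,\qquad\bar w=e^{-\min(u,U)}.$$

By Minkowski's inequality in $L^r(P_X)$, the function $u^{1/r}$ is Lipschitz with constant $C\lambda^{1/r}/\sigma$. Hence $\min(u,U)$ is Lipschitz with constant $CU\lambda^{1/r}/\sigma$. For large $n$ this gives

$$\bar w(z)\le e\,\bar w(x)\qquad\text{whenever }\|x-z\|\le3\sqrt d\,\delta.\tag{3}$$

Tile $\mathcal X$ by cubes of side $\delta$. The *grid* is the graph whose vertices are the midpoints of the cubes, two being adjacent when their cubes touch. Let $[x]$ be the midpoint of a cube containing $x$.

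### 3.2. Estimated weights

With the sum running over the unlabeled sample, let

$$\hat u(x)=\frac1\tau\sum_i\bar K\Big(\frac{\|x-X_i\|}\sigma\Big),\qquad\hat w=e^{-\min(\hat u,U)}.$$

Apart from truncation, $\hat w$ is the plug-in weight of ASW. The length of a grid path is the sum of $\delta\hat w(v)$ over all its vertices $v$. Let $\hat D(x,z)$ be the smaller of

- the length of a shortest grid path from $[x]$ to $[z]$;
- the length $\hat w([x])\|x-z\|$ of the *direct link*, which is available only if $\|x-z\|\le\delta$.

**Lemma 1.** *Let $\tau\ge8$, $\Lambda=e^{16U/\tau}$ and $\kappa=\sqrt{2\tau}-2$. At every point, and for every $\theta\ge1$,*

$$\mathbb E(\hat w/\bar w)^4\le2\Lambda,\qquad\mathbb E(\bar w/\hat w)^4\le\Lambda,\qquad\bar w\,\mathbb P(\bar w>\theta\hat w)\le\theta^{-\kappa}.$$

*Proof.* Since $0\le\bar K\le1$, convexity gives $e^{t\bar K/\tau}\le1+\bar K(e^{t/\tau}-1)$ for all real $t$. Therefore

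$$\mathbb Ee^{t\hat u}\le\exp\{\tau u(e^{t/\tau}-1)\}.$$

At $t=-4$ the right side is at most $e^{-(4-8/\tau)u}\le\Lambda\bar w^4$. The first bound follows from $\hat w^4\le e^{-4\hat u}+e^{-4U}$.

If $u>U$, then $\bar w\le\hat w$ and the other two bounds are trivial. If $u\le U$, then $\bar w/\hat w\le e^{\hat u-u}$. Taking $t=4$ and using $e^x-1-x\le x^2$ on $[0,1]$ gives the second bound. Taking $t=\kappa$ gives

$$\bar w\,\mathbb P(\bar w>\theta\hat w)\le\theta^{-\kappa}\exp\big\{u\big[\tau(e^{\kappa/\tau}-1)-\kappa-1\big]\big\}.$$

We have $e^x-1-x\le x^2/(2-2x/3)$ on $[0,3)$, so the bracket is at most $\kappa^2/(2\tau-2\kappa/3)-1$. This is negative because $2\tau=(\kappa+2)^2$. ∎

**Lemma 2.** *If $\tau\ge8$ and $D(x,z)\le6h$, then $\mathbb E\hat D(x,z)^4\le C\Lambda h^4$.*

*Proof.* By Lemma 1 and Minkowski's inequality, it suffices to find a nonrandom grid path or direct link whose length, computed with $\bar w$, is at most $Ch$. Take a curve from $x$ to $z$ with $\int w\le7h$, and note that $w\ge\bar w-e^{-U}$.

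Suppose $\|x-z\|\le\delta$. The curve has length at least $\|x-z\|$ within distance $\delta$ of $x$. By (3), $\bar w([x])\|x-z\|\le e(7h+\delta e^{-U})\le Ch$.

Suppose $\|x-z\|>\delta$. The closed cubes met by the curve contain a self-avoiding grid path from $[x]$ to $[z]$. The curve has length at least $\delta/2$ within distance $\delta/2$ of each of these cubes, and no point is that close to more than $3^d$ cubes. By (3), the path has $\sum\delta\bar w(v)\le C(h+\delta^{1-d}e^{-U})\le Ch$. ∎

## 4. Semisupervised tree estimator

We arrange the data along shortest-path trees. A false shortcut then appears as a jump in a sequence, which an adaptive histogram can accommodate.

For $y\in\mathbb R^l$ and $0\le s\le\lceil\log_2l\rceil$, let $\Pi_sy$ average $y$ over consecutive intervals of length $2^s$, the last possibly shorter. The ranges of these projections are nested and have distinct dimensions $j_s=\lceil l/2^s\rceil$. The *histogram fit* is $\hat\mu=\Pi_{\hat s}y$, where $\hat s$ minimizes $\|y-\Pi_sy\|^2+16j_s$.

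**Lemma 3.** *Let $y_1,\dots,y_l\in[-1,1]$ be independent, with mean vector $\mu=g+e$. Let $v=\sum_i|g_{i+1}-g_i|$. Then*

$$\mathbb E\|\hat\mu-\mu\|^2\le C\big(\|e\|^2+1+v\sqrt l\big).$$

*Proof.* Put $\epsilon=y-\mu$ and $W=\max_s(\|\Pi_s\epsilon\|^2-4j_s)_+$. The normalized interval sums of $\epsilon$ are independent and sub-Gaussian with variance proxy one. So $\mathbb Ee^{\|\Pi_s\epsilon\|^2/4}\le2^{j_s/2}$, and $\mathbb EW\le4\sum_j(\sqrt2/e)^j\le C$.

Fix $s$ and let $\nu=\Pi_s\mu$. By the choice of $\hat s$,

$$\|\hat\mu-\mu\|^2\le\|\nu-\mu\|^2+2\langle\epsilon,\hat\mu-\nu\rangle+16(j_s-j_{\hat s}).$$

By nestedness, $2\langle\epsilon,\hat\mu-\nu\rangle\le4(W+4j_s+4j_{\hat s})+\frac14\|\hat\mu-\nu\|^2$. It follows that

$$\|\hat\mu-\mu\|^2\le3\|\nu-\mu\|^2+64j_s+8W .$$

If $v\ge\sqrt l$, take $s=0$, so that $\nu=\mu$ and $j_s\le v\sqrt l$. Otherwise take the largest $s$ with $2^sv\le\sqrt l$. Then $j_s\le1+2v\sqrt l$, and $\|\nu-\mu\|^2\le2\|e\|^2+2^{s+1}v^2\le2\|e\|^2+2v\sqrt l$. ∎

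The prediction at a point $x$ is computed in four steps. Ties are broken by a fixed rule that sees only the list in Step 1 and the unlabeled data.

1. Insert $x$ at a uniformly random position among the labeled covariates, giving a list $Z_0,\dots,Z_n$.
2. Choose at most $k=\lfloor C_1h^{-\xi}\rfloor$ centers from the list to minimize $\sum_id_i^4$, where $d_i$ is the minimum of $\hat D(Z_i,z)$ over centers $z$.
3. Grow a shortest-path forest in the grid, rooted at the vertices $[z]$. Points whose $d_i$ is attained by a direct link form one group per center, ordered by index. The other points are grouped by the tree containing $[Z_i]$, and ordered by first visit in a depth-first traversal of that tree.
4. Within each group, pair off consecutive points. Cut the pairs into blocks of $\ell=\lceil h^{-2}\rceil$, the last possibly shorter. Each block gives two sequences, its first members and its second members. If $x$ is unpaired, predict $0$. Otherwise compute the histogram fit to the labels of the sequence not containing $x$, and predict its value at the partner of $x$.

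Let $\hat f(x)$ be the average of this prediction over the position in Step 1.

**Theorem 4.1.** *Suppose that $|f(x)-f(z)|\le3D(x,z)$ on $\mathcal X$ and $\mathcal N(3h)\le C_1h^{-\xi}$. In particular, $P$ may be any member of $\mathcal Q_n$. For $\tau\ge8$ and large $n$,*

$$R_P(\hat f)\le Ch^2\,e^{16U/\tau}\Big(\frac{\delta^{1-d}}{nh^3}\Big)^{\sqrt{2/\tau}}.$$

*Proof.* Draw the test point from $P_X$ and give it a label. The list is then an i.i.d. sample, and the position of the test point is uniform and independent of it. By Jensen's inequality,

$$R_P(\hat f)\le\frac1{n+1}\,\mathbb E\sum_i\big(\hat f_i-f(Z_i)\big)^2,$$

where $\hat f_i$ is the fitted value at the partner of $Z_i$, or $0$ if there is none.

Choosing one list point from each occupied ball of a $3h$-cover gives a feasible set of centers within $D$-distance $6h$ of every $Z_i$. This choice is independent of the unlabeled data. So Lemma 2 gives

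$$\mathbb E\sum_id_i^4\le Cn\Lambda h^4.\tag{4}$$

Fix $\theta\ge1$ and call a vertex $v$ *bad* if $\bar w(v)>\theta\hat w(v)$. Let $V$ be the sum of $\delta\bar w(v)$ over bad vertices. By Lemma 1,

$$\mathbb EV\le\delta^{1-d}\theta^{-\kappa}.\tag{5}$$

For a nonroot vertex $v$, let $\Delta(v)=f(v)-f(\text{parent of }v)$. By (3), $|\Delta(v)|\le C\delta\bar w(v)$. If $Z_i$ is in a tree group, let $g_i$ be the value of $f$ at the root, plus the sum of $\Delta(v)$ over the bad nonroot vertices on the path to $[Z_i]$. If $Z_i$ is directly linked to $z$, let $g_i=f(z)$. Put $e_i=f(Z_i)-g_i$.

The good vertices on the path contribute at most $C\theta d_i$ to $|e_i|$. The step from $[Z_i]$ to $Z_i$, or the direct link, contributes at most $C(\bar w/\hat w)([Z_i])\,d_i$. By Cauchy–Schwarz, Lemma 1 and (4),

$$\mathbb E\sum_ie_i^2\le Cn\Lambda\theta^2h^2.\tag{6}$$

A depth-first traversal crosses each edge twice. Hence the variation of $g$ along the groups is at most $CV$ in total, and the same holds along the sequences of Step 4. There are at most $2k$ groups, and so at most $C(n/\ell+k)\le Cnh^2$ sequences and unpaired points. Since $|f|\le1$ at the list points, partners $i,i'$ satisfy

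$$\big(f(Z_i)-f(Z_{i'})\big)^2\le C\big(e_i^2+e_{i'}^2+|g_i-g_{i'}|\big).$$

Now condition on all covariates and apply Lemma 3 to each sequence. With (5) and (6), this gives

$$R_P(\hat f)\le\frac Cn\,\mathbb E\Big[\sum_ie_i^2+nh^2+V\sqrt\ell\Big]\le Ch^2\Big[\Lambda\theta^2+\frac{\delta^{1-d}}{nh^3}\,\theta^{-\kappa}\Big].$$

Take $\theta^{\kappa+2}=\delta^{1-d}/(nh^3)$, which is at least $G\ge1$, and recall that $\kappa+2=\sqrt{2\tau}$. ∎

## 5. Minimax bounds

### 5.1. Semisupervised lower bound

We construct switches that are either short or $T$ times longer, and whose state cannot be read from the data. Arrays of switches then attach heavy atoms to one of two hubs on which $f$ differs by order $Th$. Intermediate hubs keep the covering number of the whole support small.

**Theorem 5.1.** *Fix $0<\eta\le1/10$. Let $\tau\ge\eta$ and $0<s_0\le s_1\le\log^2n$. Let $S$, $T$ and $B\ge h^{-\eta}$ be positive integers, and put $M_*=1/(\sigma TS)$. Suppose that*

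**(L1)** $\tau(s_1-s_0)^2\le2(1-2\eta)s_0\log B$;

**(L2)** $T\le e^{(1-\eta)(s_1-s_0)}$, $\;T\le h^{-\min(\xi,1)}$ *and* $TSh\le2$;

**(L3)** $M_*\le h^\eta(h/\sigma)e^{(1-\eta)s_0}$ *and* $(h/\sigma)e^{s_0}B\le h^\eta M_*^d$;

**(L4)** $S^d\ge nh^2T^2$.

*Then $R_{SS}\ge cT^2h^2$ for large $n$.*

*Proof.* Choose $a\in(0,1/4)$ with $\bar K(2a)\ge1-\eta$, and set

$$b=\lceil4Ad(2+\xi)/\eta^4\rceil,\qquad h_0=2^{-b-9}h .$$

By (L3), $M_*^{d-1}\ge h^{-3\eta}\to\infty$. Let $M$ be the largest multiple of $4$ not exceeding $M_*/200$. By (L2), $M\sigma\ge h/800$.

**Wires and junctions.** The support will lie on edges of the *fine lattice* $10\sigma\mathbb Z^d$. Parametrize an edge by $t\in[-5,5]$, in units of $\sigma$.

A *wire* is an edge carrying the measure $\lambda^{-1}\log^2n\,dt$. A *junction* carries this measure only on $|t|\ge1+a$. It also has a *central atom* at $t=0$ and a *spare atom* at $t=4$. Each atom is either light, with mass $s_0/\lambda$, or heavy, with mass $s_1/\lambda$. The *gap* of a junction is the segment $|t|\le2a$.

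On a gap, $u=u_*(t)+s_i\bar K(|t|)$, where $s_i/\lambda$ is the central mass. The term $u_*$ is the same for all junctions and vanishes for $|t|\le a$. Let $\rho_i$ be the integral of $w$ across the gap. By the choice of $a$ and (L2),

$$2a\sigma e^{-s_0}\le\rho_0\le\sigma e^{-(1-\eta)s_0},\qquad\rho_1\le\rho_0/T.\tag{7}$$

Everywhere else on wires and junctions, $u\ge c\log^2n$. The integral of $w$ over all these parts together is therefore at most

$$C\sigma^{1-d}e^{-c\log^2n}\le h_0.\tag{8}$$

**Switches.** Let $J'$ be the smallest odd integer with $J:=J'M/2\ge2^bh_0/\rho_0$. By (7) and (L3), $h_0/\rho_0\ge ch^{-\eta}M$. So for large $n$,

$$2^bh_0\le J\rho_0\le2^{b+1}h_0,\qquad J\ge h^{-\eta},\qquad JB\le Ch^\eta M^d.\tag{9}$$

A *switch* consists of $J$ *layers* in series, each made of $bB$ junctions in parallel. We embed it in the box $\{1,\dots,M\}\times\{0,\dots,M-1\}^{d-1}$ of fine lattice points as follows.

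By (9), $J'bB\le M^{d-1}$. Hence $\{0,\dots,M-1\}^{d-1}$ contains a self-avoiding lattice path $\pi$ that starts at $0$ and has $J'bB$ vertices. For $1\le i\le M/2$, *slab* $i$ is the ladder with lower rail $\{2i-1\}\times\pi$ and upper rail $\{2i\}\times\pi$. Its rungs are junctions.

Read $\pi$ forward in odd slabs and backward in even slabs, and cut it into $J'$ runs of $bB$ vertices. These runs are the layers. Rail edges within a run are wires. Between consecutive runs keep just one rail edge as a wire, alternately upper and lower, beginning with the upper.

Since $J'$ is odd, a path entering a slab at its first lower vertex crosses every layer and leaves at its last upper vertex. One wire joins that vertex to the entrance of the next slab. Since $M/2$ is even, the switch begins at $(1,0,\dots,0)$ and ends at $(M,0,\dots,0)$.

**States of a switch.** Split each layer into $b$ *banks* of $B$ junctions, and give each bank a bit. If the bit is $1$, one uniformly chosen central atom of the bank is heavy. If it is $0$, one uniformly chosen spare atom is heavy. All other atoms are light. A layer is *blocked* if all its bits are $0$.

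- In a *short* switch, the layers have independent uniform bit strings of odd parity. No layer is blocked.
- In a *long* switch, the layers have independent uniform strings of even parity, conditioned on at least $2^{-b}J$ layers being blocked.

An even string is blocked with probability $2^{1-b}$. By Chernoff's bound, the conditioning removes probability at most $\exp(-2^{-b-2}J)$.

**The network.** Identify the *coarse lattice*, whose step is $5M$ fine steps, with $\mathbb Z^d$. Tile $[0,3TS]^d$ by $q=S^d$ cubes of side $3T$, and let $H$ be the union of their edges.

For $0\le l\le T$, *hub* $l$ is $H+(l,l,l,0,\dots,0)$, made entirely of wires. For each $o\in3T\{0,\dots,S-1\}^d$, *crossbar* $o$ is the square grid with nodes

$$o+(i,j,2T,0,\dots,0),\qquad0\le i,j\le T.$$

Its node $(l,l)$ lies on hub $l$. Its node $(0,T)$ is called its *leaf*.

Each coarse edge of a crossbar carries a switch. The box occupies fine positions $2M+1,\dots,3M$ along the edge and offsets $0,\dots,M-1$ in the other directions. Wires along the edge join the ends of the switch to the two nodes. The whole network lies in $\mathcal X$, because $4TS\cdot50M\sigma\le1$.

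Let $\omega\in\{0,1\}^q$ be uniform, and define a *potential* $F$ on the coarse nodes. On hub $l$, put $F=lh_0$. At node $(i,j)$ of crossbar $o$, put

$$F=ih_0\ \text{ if }\omega_o=0,\qquad F=jh_0\ \text{ if }\omega_o=1.$$

A switch is short if $F$ agrees at its two ends, and long otherwise. Given $\omega$, the switches are drawn independently.

Extend $F$ to the fine vertices of the network as follows. It is constant along wires and on short switches. On a long switch, the change $h_0$ is divided equally among the blocked layers. By (9), each such layer takes at most $2^bh_0/J\le\rho_0$.

By (9), the network has at most $Ch^\eta\sigma^{-d}$ fine edges. Its mass is therefore at most $Ch^\eta\alpha^{-1}\log^2n\le1/2$. Because of the spare atoms, this mass is not random. Divide the remaining mass equally among the $q$ leaves. This defines $P_X$.

The rest of the proof consists of five claims.

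*Claim 1: $|F(v)-F(v')|\le\|v-v'\|$ for all fine vertices $v,v'$ of the network.*

*Proof:* We first show that coarse nodes satisfy $|F(\nu)-F(\nu')|\le h_0\|\nu-\nu'\|_\infty$, in coarse units. A node of hub $l$ has at least two of its first three coordinates congruent to $l$ modulo $3T$. So hubs $l$ and $l'$ are at least $|l-l'|$ apart.

Next compare a node of hub $l$ with a crossbar node $(i,j)$. If the third coordinate of the hub node is congruent to $l$, the distance is at least $T$. Otherwise its first two coordinates are, and the distance is at least $\max(|i-l|,|j-l|)$. Distinct crossbars are at least $2T$ apart, and the bound is clear within a crossbar. This also shows that hubs and crossbars meet only as described.

Now let $v,v'$ be $j\ge1$ fine steps apart in the supremum norm. There are three cases.

- They belong to the same coarse edge, including its switch. Each slab takes a change of at most $2^{b+1}h_0/M$, so $F$ differs by at most $2^{b+2}jh_0/M$.
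- They belong to different coarse edges and $j<M$. Every box is at least $M$ steps from all other boxes and coarse edges. So both vertices are on wires leading from a common node, and $F(v)=F(v')$.
- They belong to different coarse edges and $j\ge M$. Each is within $3M$ steps of an end of its edge, so $F$ differs by at most $2h_0+h_0(j+6M)/(5M)\le4jh_0/M$.

Finally, $2^{b+2}h_0/M\le10\sigma$ because $M\sigma\ge h/800$.

*Claim 2: There is a function $f$ with $|f(x)-f(z)|\le D(x,z)$ on $\mathcal X$ and $f=F/3$ at the fine vertices. On each fine edge of the network, $f$ is monotone and is determined by the values of $F$ at its ends.*

*Proof:* The *tube* of an edge is its open $\sigma$-neighborhood. If $F$ agrees at the two ends of an edge, extend it as a constant on the tube. Otherwise the edge is a junction with a light central atom. Extend $F$ to its tube as a function of $t$ that is constant on each side of the gap and has slope proportional to $e^{-u_*(t)-s_0\bar K(|t|)}$ on the gap.

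The change across the gap is at most $\rho_0$, so the slope is at most the value of $w$ on the edge at the same $t$. In this part of the tube only the mass of the junction itself contributes to $u$. Since $K$ is nonincreasing, $w$ is smallest on the edge. Thus the local Lipschitz constant of $F$ is at most $w$ throughout the tubes.

If two edges share a vertex, neither tube reaches the range of $t$ occupied by the gap of the other. So the two extensions agree on the overlap, and $F$ is 2-Lipschitz on the union. If $x,z$ lie in tubes of disjoint edges, then $\|x-z\|\ge8\sigma$. Each point is within $6\sigma$ of an end of its edge, where $F$ differs by at most $\rho_0\le\sigma$. Claim 1 then gives

$$|F(x)-F(z)|\le\|x-z\|+14\sigma\le3\|x-z\|.$$

By McShane's theorem, $F$ extends to a 3-Lipschitz function on $\mathbb R^d$. Outside the tubes $w=1$. Hence $f=F/3$ has local Lipschitz constant at most $w$ everywhere, and integrating along curves proves the claim.

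Given $X$, let $Y\in\{-1,1\}$ have mean $f(X)$, which lies in $[0,Th_0/3]\subset[0,1]$. This defines a random distribution $P$.

*Claim 3: $P\in\mathcal Q_n$ always.*

*Proof:* Only the covering condition remains. Fix a point $z_l$ on hub $l$. Any point of a switch reaches either end through at most $J$ gaps, at a cost of at most $J\rho_0$ in the gaps. A crossbar node of potential $lh_0$ reaches hub $l$ through at most $T$ short switches, at a cost of at most $TJ\rho_1\le J\rho_0$ in the gaps.

By (8) and (9), every point of the support is therefore within $2J\rho_0+h_0\le h/8$ of some $z_l$. Consecutive hubs are joined through two switches, so $D(z_l,z_{l+1})\le h/8$ as well. For $h\le\varepsilon\le1$, one ball thus covers the points attached to at least $7\varepsilon/h$ consecutive hubs, or to all of them. By (L2),

$$\mathcal N(\varepsilon)\le\Big\lceil\frac{(T+1)h}{7\varepsilon}\Big\rceil\le\max\Big(1,\frac{Th}\varepsilon\Big)\le\varepsilon^{-\xi}.$$

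This proves Claim 3.

We now replace the two sample sizes by independent Poisson variables with means $2n$ and $m+m^{2/3}$. They exceed $n$ and $m$ with probability $1-o(1)$, so any estimator can still be run. Since $m\ge\eta\lambda\ge cn^{d/(d-1)}$, the covariates form a Poisson process of intensity $\tau'\lambda P_X$ with $\tau'=(1+o(1))\tau$.

Given $\omega$, the data on different crossbars are independent, and the law on crossbar $o$ depends only on $\omega_o$. The data on the hubs carry no information about $\omega$.

*Claim 4: The laws of the covariates on crossbar $o$ under $\omega_o=0$ and $\omega_o=1$ are at total variation distance $o(1)$.*

*Proof:* Only the counts at central and spare atoms matter. Let $Q_0$ and $Q_1$ be the laws of the $2B$ counts of a bank with bit $0$ and bit $1$. Relative to the law with all atoms light, each has a density of the form $\bar L=B^{-1}\sum_{i\le B}L_i$. Here the $L_i$ are independent copies of the likelihood ratio $L$ of Poisson$(\tau's_1)$ to Poisson$(\tau's_0)$.

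With $p=1+\eta$ and $x=s_1/s_0\ge1$, condition (L1) gives, for large $n$,

$$\log\mathbb EL^p=\tau's_0\big[x^p-1-p(x-1)\big]\le\frac{p\eta\,\tau'(s_1-s_0)^2}{2s_0}\le\eta(1-\eta^2)\log B.$$

Both $B^{-1}\mathbb E[L^2;L\le B]$ and $\mathbb E[L;L>B]$ are at most $B^{-\eta}\mathbb EL^p\le B^{-\eta^3}$. Truncating each $L_i$ at $B$ therefore gives $\mathbb E|\bar L-1|\le3B^{-\eta^3/2}$. Hence

$$\mathsf{TV}(Q_0,Q_1)\le3h^{\eta^4/2}.$$

The laws of an even layer and an odd layer differ by the signed measure $2^{1-b}(Q_0-Q_1)^{\otimes b}$. Their distance is thus $\mathsf{TV}(Q_0,Q_1)^b\le3^bn^{-2Ad}$. There are at most $\sigma^{-d}\le n^{Ad}$ layers. Allowing for the conditioning in long switches, the total distance is at most

$$n^{Ad}\big[3^bn^{-2Ad}+\exp(-2^{-b-2}J)\big]=o(1).$$

*Claim 5: With the labels included, the distance in Claim 4 is at most $1/2$.*

*Proof:* A crossbar has mass at most $1/q$. For a fixed $P$, compare the data on it with the same data in which the labels are replaced by fair signs. By (L4), the Kullback–Leibler divergence is at most $2n(Th_0/3)^2/q\le2^{-18}$. Apply Pinsker's inequality under each value of $\omega_o$, average over $P$, and use Claim 4.

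*Completion of the proof.* The leaf of crossbar $o$ has mass at least $1/(2q)$, and $f$ equals $\omega_oTh_0/3$ there. Given any estimator $\tilde f$, round its value at that leaf to obtain a guess $\tilde\omega_o$. By Claim 5, $\mathbb P(\tilde\omega_o\ne\omega_o)\ge1/4-o(1)$. By Claim 3,

$$\sup_{P\in\mathcal Q_n}R_P(\tilde f)\ge\frac1{2q}\Big(\frac{Th_0}6\Big)^2\sum_o\mathbb P(\tilde\omega_o\ne\omega_o)\ge cT^2h^2.\qquad∎$$

### 5.2. Matching the bounds

**Theorem 5.2.** *Let $K$ be smooth. For every $\eta>0$ there are $c,C,\tau_0>0$ such that, for large $n$ and all $\tau\ge\tau_0$,*

$$c\,n^{-2/(2+\xi)}\,G^{(1-\eta)\sqrt{2/\tau}}\;\le\;R_{SS}\;\le\;C\,n^{-2/(2+\xi)}\,G^{(1+\eta)\sqrt{2/\tau}}.$$

*The lower bound does not require smoothness.*

*Proof.* Since $\log\lambda\preceq\log G$, we can fix $r$ so large that $\delta^{1-d}/(nh^3)\le G^{1+\eta/2}$ for large $n$. Also $e^{16U/\tau}\le G^{C/\tau}\le G^{(\eta/2)\sqrt{2/\tau}}$ once $\tau_0$ is large. Theorem 4.1 gives the upper bound.

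For the lower bound, assume $\eta\le1/10$. In Theorem 5.1 take

$$s_0=\tfrac12\log G,\qquad s_1=s_0+\frac{(1-4\eta)\log G}{\sqrt{2\tau}},\qquad B=\lceil G^{1/2-2\eta}\rceil,\qquad T=\big\lfloor G^{(1-5\eta)/\sqrt{2\tau}}\big\rfloor,\tag{10}$$

and $S=\lceil(nh^2T^2)^{1/d}\rceil$. Conditions (L1), (L4) and the first part of (L2) are immediate. This choice of $S$ gives

$$(TSh)^d\le2^dT^{d+2}h^{d-\xi},\qquad M_*^d\ge2^{-d}(h/\sigma)\,G\,T^{-(d+2)}.\tag{11}$$

For large $\tau_0$, the number $T$ is at most an arbitrarily small fixed power of $n$. So the rest of (L2) and the second part of (L3) hold. The first part of (L3) follows from $M_*\le1/\sigma$ and $e^{s_0}\ge h^{-3/2}$. Theorem 5.1 now gives the lower bound with $5\eta$ in place of $\eta$. ∎

**Remark.** The constant in (2) comes from a trade-off. The available volume limits $e^{s_0}B$ to about $G$, while the largest undetectable increment $s_1-s_0$ is about $(2s_0\log B/\tau)^{1/2}$. The worst case divides $\log G$ equally between $s_0$ and $\log B$.

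**Corollary 5.3.** *Under (A1) and (A2), for large $n$ and every $m\ge1$,*

$$c\,n^{c\min(1,\tau^{-1/2})}\le n^{2/(2+\xi)}R_{SS}\le C\,n^{C\min(1,\tau^{-1/2})}.$$

*Consequently, along any sequence of values of $(m,\alpha,\sigma)$,*

$$R_{SS}\asymp n^{-2/(2+\xi)}\iff m\succeq\alpha\sigma^{-d}\log^2n,$$

$$R_{SS}=n^{-2/(2+\xi)+o(1)}\iff m\sigma^d/\alpha\to\infty .$$

*Proof.* For large $\tau$, use Theorem 4.1 with $r=1$ and the lower bound of Theorem 5.2. For bounded $\tau$, use $R_{SS}\le1$ and monotonicity in $m$. ∎

**Corollary 5.4.** *Suppose that $\xi\ge1$ and $\sigma\le h^{1+\gamma}$ for a fixed $\gamma>0$. If $\tau\le\gamma^2/16$, then*

$$R_{SS}\asymp R_S\asymp n^{-2/(d+2)}.$$

*Proof.* Since $D(x,z)\le\|x-z\|$, the function $f$ is Euclidean Lipschitz. The usual kernel estimator then has risk at most $Cn^{-2/(d+2)}$ for every marginal on $\mathcal X$ [Györfi et al. (2002), Theorem 5.2].

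For the lower bound, monotonicity lets us assume $\tau\ge\gamma^2/32$. Take

$$T=\lfloor h^{-(d-\xi)/(d+2)}\rfloor,\qquad s_0=\tfrac12\log(h/\sigma),\qquad s_1=s_0+2\log T,\qquad B=\lceil e^{s_0}\rceil,$$

and $S=\lceil(nh^2T^2)^{1/d}\rceil$. Then (L4) holds, (L2) follows from (11) and $T\le1/h$, and $M_*\asymp h/\sigma\ge h^{-\gamma}$. Since $d\ge3$, condition (L3) holds for small $\eta$. Finally,

$$\tau(s_1-s_0)^2\le(\gamma^2/4)\log^2(1/h)\le s_0\log B,$$

which gives (L1). Theorem 5.1 yields $R_{SS}\ge cT^2h^2\asymp n^{-2/(d+2)}$. ∎

### 5.3. Estimating the metric is harder

**Proposition 5.5.** *For every $\eta>0$ there are $c,\tau_0>0$ such that the following holds for large $n$ and $\tau\ge\tau_0$. Let $\tilde D$ be computed from the covariates. Suppose that for each $P\in\mathcal Q_n$, with probability at least $3/4$,*

$$D\le\tilde D\le\theta(D+h)\quad\text{on }\mathcal X\times\mathcal X.$$

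*Then $\theta^2\ge c\,\big(Gn^{\xi/(2+\xi)}\big)^{(1-\eta)\sqrt{2/\tau}}$.*

*Proof.* Put $G'=Gn^{\xi/(2+\xi)}=\sigma^{1-d}/h$. Use (10) with $G'$ in place of $G$, and take $S=1$. Then $M_*^d=(h/\sigma)G'T^{-d}$, and (L1)–(L3) hold as before. Claims 1–4 did not use (L4).

There is now one crossbar. The distance from its leaf to $z_0$ is at most $h/8$ when $\omega=0$, by the proof of Claim 3. It is at least $Th_0/3$ when $\omega=1$, by Claim 2. If $9\theta h/8<Th_0/3$, then $\tilde D$ identifies $\omega$ with probability at least $3/4$, contradicting Claim 4. So $\theta\ge cT$, which is the assertion with $5\eta$ in place of $\eta$. ∎

In the analysis of ASW, the bias term is multiplied by the squared distortion of the estimated metric. Proposition 5.5 shows that a bound of that form cannot reach the constant in (2), however the metric is estimated.

## 6. Adapting to $\alpha$ and $\sigma$

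As in ASW, the parameters can be chosen on a validation sample, which we take to consist of $n$ further labeled points.

**Theorem 6.1.** *Let $K$ be smooth and $\eta>0$. There is an estimator, not depending on $\alpha$ or $\sigma$, that satisfies the upper bound of Theorem 5.2 for every $(\alpha,\sigma)$ obeying (A2) with $\tau\ge\tau_0$.*

*Proof.* On the range (A2), both $u(x)$ and $\log\lambda$ are Lipschitz in $(\alpha,\sigma)$ with constant $n^C$, uniformly in $x$ and $P_X$. So this range has a net of at most $n^C$ points such that moving to the nearest net point changes each by at most $1/n$. At that point $D$ changes by a factor of at most $e^{1/n}$, so the hypotheses of Theorem 4.1 hold. The change in $\tau$ is absorbed into $\eta$.

Compute the tree estimator at every net point, and select the one with the least validation error. All candidates and responses are bounded by one. By Theorem 7.1 of Györfi et al. (2002), the selected estimator has risk at most twice that of the best candidate, plus $C\log n/n$. The last term is $o(h^2)$. ∎

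## 7. Discussion

The strength of the semisupervised assumption has a cost in unlabeled data, and the cost is linear in $\alpha$. Under the conditions of Corollary 5.4, unlabeled data give no improvement in rate up to a constant multiple of $\alpha\sigma^{-d}$ points. They give the full improvement once there are of order $\log^2n$ times as many.

These are worst-case statements. The marginals in Section 5 are intricate and, like those of ASW, singular. A regular marginal may need far fewer unlabeled points.

Several questions remain open. Formula (2) is sharp as $\tau\to\infty$, but we have not found the exact exponent at each fixed $\tau$. For kernels that are only Lipschitz we obtain the thresholds but not the constant. The lower bound needs $d\ge3$ to keep the hubs disjoint, and the planar case may differ. Finally, Step 2 of the estimator is a combinatorial search, and we have not studied its computation.
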